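# Linear Hierarchical Coded Caching with Large User Caches: The Exact Rate Region via Polynomial Placement at the Mirrors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N\ge2$ files reaches $K=K_1K_2$ users through $K_1$ mirrors. Each mirror caches $M_1$ files and each user caches $M_2$ files. For $M_2\ge N(1-1/K)$ and all $N,K_1,K_2,M_1$, we determine exactly which server and mirror rates $(R_1,R_2)$ linear schemes can achieve. In the optimal scheme, a mirror stores one low-degree function of the demand vector and transmits its values on a Hamming ball around the actual demand. The converse holds for all linear schemes at all cache sizes, even for rates averaged over uniform demands. It also gives the optimal composite rate of linear schemes when the global memory is between $KN-N/2$ and $KN$. For worst-case rates, linearity is not needed if $K_2=2$, or if $K_2=3$ and $R_1=0$. For large user caches, these results answer a question of Pandey, Rajput and Rajan about one mirror with many users.

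## I. Introduction and Background

Coded caching [1] fills caches before the demands are known, so that one coded transmission can later serve several users. In a hierarchical network [2], the last transmission is made by a mirror that holds only part of the library. To relieve the server, the mirror should store what its users lack. To form multicast messages, it should store what some of them already have. This paper studies the trade-off between these two uses of the mirror's memory.

### A. System model

The server holds independent uniform files $W_1,\dots,W_N$, where $N\ge2$, each of $F$ symbols. An error-free broadcast link joins it to $K_1$ mirrors. Each mirror has its own error-free broadcast link to $K_2$ users, and $K=K_1K_2$.

(a) *Placement phase.* Each mirror stores $M_1F$ symbols and each user stores $M_2F$ symbols, with $M_2\le N$. These are functions of the library.

(b) *Delivery phase.* Every user requests a file. The server broadcasts at most $R_1F$ symbols. From these and its cache, each mirror forms a message of at most $R_2F$ symbols. Every user must recover its file without error from that message and its own cache.

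A scheme is *linear* if the symbols belong to a finite field and all caches and messages are linear functions. A tuple $(M_1,M_2,R_1,R_2)$ is *achievable* if it is a limit of tuples of schemes.

Rates are worst-case unless stated otherwise. For *average rates*, message lengths may depend on the demand vector and are averaged uniformly over $[N]^K$. As in [3], the *global memory* is $\overline M=K_1M_1+KM_2$ and the *composite rate* is $\overline R=R_1+K_1R_2$.

### B. Prior Work

Karamchandani, Niesen, Maddah-Ali and Diggavi [2] approximated the rate region within constant multiplicative and additive gaps, and conjectured that the two rates are in tension. Better schemes with uncoded placement appear in [5]–[7]. They build on the single-layer MN (Maddah-Ali, Niesen) scheme [1] or its decentralized version.

The LZX (Liu, Zhang, Xie) scheme [4] treats one mirror with two users and is optimal for average rates. The PRR (Pandey, Rajput, Rajan) schemes [3] bring in the coded placement of the CFL (Chen, Fan, Letaief) scheme [8], and [9] adds two further coded points. The conclusion of [3] asks for a better scheme for one mirror and many users.

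Several ingredients of our proofs have relatives elsewhere.

- The Hamming-ball counts in (1) also occur in the single-layer demand-private scheme of Xu, Cao, Chen and Xu [10], which uses MDS codes and random changes of basis. Their converse covers its first two points, and our inequality (12) is a hierarchical analogue of it.
- Tuninetti [11] represents files by polynomials, through Reed–Muller codes, in hotplug caching.
- The profile in Section III counts minimal indices in the sense of Forney [12]. Tian [13] uses a Vandermonde lifting in a converse for linear regenerating codes.
- The proof of (13) combines the chain bound of Yu, Maddah-Ali and Avestimehr [14, Lemma 2] with conditionally independent copies, a device of Zhang and Yeung [15].

### C. Our Contributions

Put $L=K_2$, $\nu=N-1$ and $\epsilon=1-M_2/N$. Define

$$
b_i=\binom Li\nu^i,\qquad v_j=\sum_{i=0}^{j}b_i,\qquad f_j=\sum_{i=0}^{j-1}\binom{L-1}{i}\nu^i, \tag{1}
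$$

and let $\mu_j=v_j/f_j$ and $\rho_j=v_{j-1}/f_j$ for $1\le j\le L$. Let $\mathcal R(M_1,M_2)$ be the set of pairs $(R_1,R_2)$ for which there are $\lambda_0,\dots,\lambda_L\ge0$ with

$$
\sum_{j=0}^L\lambda_j=\epsilon,\qquad R_1\ge\lambda_0,\qquad M_1\ge\sum_{j=1}^L\lambda_j\mu_j,\qquad R_2\ge\lambda_0+\sum_{j=1}^L\lambda_j\rho_j. \tag{2}
$$

Our results are the following.

- A binary linear scheme with coded mirror placement achieves all of $\mathcal R(M_1,M_2)$ when $M_2\ge N(1-1/K)$ (Theorem 1).
- At any cache sizes, no linear scheme has worst-case or average rates outside $\mathcal R(M_1,M_2)$ (Theorem 2). This gives the exact linear region for $M_2\ge N(1-1/K)$ and the exact linear composite rate for $KN-N/2\le\overline M\le KN$. No relation between $N$ and $K$ is assumed.
- For worst-case rates, the converse extends to nonlinear schemes if $K_2=2$, or if $K_2=3$ and $R_1=0$. For every $K_2\ge2$, the first two and last two of our $K_2$ coded schemes are optimal among all schemes with $R_1=0$ (Corollary 3).

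### D. Organization

Section II presents the scheme and Section III the linear converse. Section IV treats arbitrary schemes. Section V compares with earlier work, and Section VI concludes. Appendix A solves a linear program used in Section III.

### E. Notations

We write $[n]=\{1,\dots,n\}$. For a vector $x$, deleting coordinate $k$ gives $x_{-k}$, and replacing it by $n$ gives $x^{k\to n}$. The Hamming ball of radius $j$ about $d$ is $\mathrm{Ball}(d,j)$. Indicators are written $\mathbf 1[\cdot]$.

## II. Proposed Coded Caching Scheme

We describe Scheme $j$ for each $j\in[L]$. The server is silent and all mirrors act alike, so we consider one mirror with users $1,\dots,L$.

For a finite set $I$, let $\mathcal P(I,j)$ be the $\mathbb F_2$-span of the functions $[N]^I\to\mathbb F_2$ that depend on at most $j$ coordinates. For $N=2$ this is the Reed–Muller code of order $j$.

**Lemma 1.** *For every $d\in[N]^I$, restriction to $\mathrm{Ball}(d,j)$ is an isomorphism from $\mathcal P(I,j)$ onto the space of all $\mathbb F_2$-valued functions on that ball.*

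*Proof.* For $y\in\mathrm{Ball}(d,j)$, put $\chi_y(x)=\prod_{i:\,y_i\ne d_i}\mathbf 1[x_i=y_i]$. The constant $1$ and the indicators $\mathbf 1[x_i=n]$ with $n\ne d_i$ span all functions of $x_i$. Hence the $\chi_y$ span $\mathcal P(I,j)$.

We have $\chi_y(y)=1$, while $\chi_y(x)=0$ if $x\ne y$ and $x$ is no farther from $d$ than $y$ is. So the square matrix $(\chi_y(x))$, indexed by the ball in order of distance from $d$, is unitriangular. ∎

In particular, $\dim\mathcal P([L],j)=v_j$ and $\dim\mathcal P([L]\setminus\{k\},j-1)=f_j$.

### A. Placement phase

For $k\in[L]$ and $n\in[N]$, define the following subspaces of $\mathcal P([L],j)$:

$$
\mathcal U_{k,n}=\big\{\mathbf 1[x_k=n]\,g(x_{-k}) : g\in\mathcal P([L]\setminus\{k\},j-1)\big\},\qquad \mathcal G_n=\sum_{k=1}^L\mathcal U_{k,n}.
$$

By symmetry, $F_j=\dim\mathcal G_n$ does not depend on $n$. Since $\dim\mathcal U_{k,n}=f_j$,

$$
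F_j\le\min\{Lf_j,\ v_j\}. \tag{3}
$$

Take files of $F_j$ bits, and identify $W_n$ with a function $G_n\in\mathcal G_n$ through a fixed basis. The mirror stores

$$
P=G_1+\dots+G_N\in\mathcal P([L],j),
$$

which takes $v_j$ bits.

For each $k$ and $n$, fix a complement of $\mathcal U_{k,n}$ in $\mathcal G_n$. Write

$$
G_n(x)=C_{k,n}(x)+\mathbf 1[x_k=n]\,g_{k,n}(x_{-k}), \tag{4}
$$

with $C_{k,n}$ in that complement. User $k$ stores $C_{k,1},\dots,C_{k,N}$, which takes $N(F_j-f_j)$ bits.

### B. Delivery phase

**Server to mirrors:** Nothing is sent.

**Mirror to users:** If its users demand $d\in[N]^L$, the mirror sends the $v_{j-1}$ bits $P(x)$ for $x\in\mathrm{Ball}(d,j-1)$.

### C. Proof of correctness

Summing (4) over $n$ gives

$$
P(x)-\sum_{n}C_{k,n}(x)=g_{k,x_k}(x_{-k}).
$$

From the transmitted points with $x_k=d_k$, user $k$ therefore learns $g_{k,d_k}$ on $\mathrm{Ball}(d_{-k},j-1)$. By Lemma 1 this determines $g_{k,d_k}$, and (4) then gives $G_{d_k}$.

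### D. Rate

Scheme $j$ achieves

$$
(M_1,M_2,R_1,R_2)=\Big(\frac{v_j}{F_j},\ N\Big(1-\frac{f_j}{F_j}\Big),\ 0,\ \frac{v_{j-1}}{F_j}\Big). \tag{5}
$$

**Example 1.** Let $N=2$, $L=3$ and $j=2$. Label the files $A$ and $B$ by $0$ and $1$, and put $\bar x_k=1+x_k$. Each file has six bits, and the mirror stores the seven coefficients of

$$
P(x)=\sum_k(A_k\bar x_k+B_kx_k)+\sum_{k<i}(A_{ki}\bar x_k\bar x_i+B_{ki}x_kx_i).
$$

User $k$ stores the six bits whose index does not contain $k$. For the demand $(A,A,B)$, the mirror sends

$$
\begin{aligned}
P(001)&=A_1+A_2+A_{12}+B_3, & P(101)&=A_2+B_1+B_3+B_{13},\\
P(011)&=A_1+B_2+B_3+B_{23}, & P(000)&=A_1+A_2+A_3+A_{12}+A_{13}+A_{23}.
\end{aligned}
$$

User 1 obtains $A_1,A_{12},A_{13}$ from $P(011),P(001),P(000)$ in turn, and user 2 acts symmetrically. User 3 obtains $B_3,B_{13},B_{23}$ from $P(001),P(101),P(011)$.

The resulting point is $(7/6,\,1,\,0,\,2/3)$. At $M_2=1$, the rate $2/3$ cannot be improved even by a mirror holding both files [16].

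### E. Memory Sharing

Let Scheme 0 be the MN scheme with parameter $K-1$. Each file has $K$ equal parts, and user $k$ stores all but the $k$th part of every file. The server sends the sum of the $K$ missing requested parts, and the mirrors forward it. This achieves $(0,\,N(1-1/K),\,1/K,\,1/K)$.

**Theorem 1.** *If $M_2\ge N(1-1/K)$, every pair in $\mathcal R(M_1,M_2)$ is achievable by binary linear schemes. For pairs with $R_1=0$, it suffices that $M_2\ge N(1-1/K_2)$ or that $M_1\le1$.*

*Proof.* Take $\lambda_0,\dots,\lambda_L$ as in (2). Apply Scheme 0 to a fraction $K\lambda_0$ of every file, and Scheme $j$ to a fraction $\lambda_jF_j/f_j$. Let all users store the remainder. By (5), the cache sizes and rates are those in (2).

This allocation is possible provided that

$$
K\lambda_0+\sum_{j=1}^L\lambda_jF_j/f_j\le1.
$$

By (3), the left side is at most $K\epsilon$. When $\lambda_0=0$, it is at most $\min\{L\epsilon,M_1\}$. ∎

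**Note 1.** Since $\rho_j\ge1$, we may always take $\lambda_0=\min\{R_1,\epsilon\}$ in (2). For $R_1\ge\epsilon$, the only condition is then $R_2\ge\epsilon$. For $0\le R_1<\epsilon$, the condition is that

$$
\frac{1}{\epsilon-R_1}\,(M_1,\ R_2-R_1)
$$

is coordinatewise at least some convex combination of the points $(\mu_j,\rho_j)$.

## III. Optimality Among Linear Schemes

**Theorem 2.** *For all $N\ge2$, $K_1$, $K_2$, $M_1$ and $M_2\le N$, the average rates of every linear scheme lie in $\mathcal R(M_1,M_2)$. Hence so do its worst-case rates.*

With uncoded placement, one can classify bits by the number of caches that contain them. Arbitrary subspaces have no common basis, so we first construct a substitute for this count.

### A. The profile of a family of subspaces

Fix distinct field elements $a_1,\dots,a_L$. Let $C_1,\dots,C_L$ be subspaces of a finite-dimensional space $U$. Consider polynomials $p(t)$ with coefficients in $U$, and put

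$$
\mathcal M_l=\{p:\ \deg p\le l,\ \ p(a_k)\in C_k\text{ for all }k\}.
$$

Let $\mathcal M_l^k$ be defined in the same way but without the condition at $a_k$. Write $\mathrm{ev}_k(p)=p(a_k)$.

Let $T_l\subseteq U$ consist of the coefficients of $t^l$ in members of $\mathcal M_l$, and put $T_{-1}=\mathcal M_{-1}=0$. Multiplication by $t$ shows that $T_{l-1}\subseteq T_l$. The *profile* of $(U;C_1,\dots,C_L)$ is the sequence

$$
\xi_l=\dim T_l-\dim T_{l-1}\ge0,\qquad 0\le l\le L.
$$

For coordinate subspaces, $\xi_l$ counts the coordinates missing from exactly $l$ of them.

**Lemma 2.** *The profile has the following properties.*

1. $\sum_l\xi_l=\dim U$ *and* $\sum_l(L-l)\xi_l=\sum_k\dim C_k$.
2. $\sum_k\dim\mathrm{ev}_k(\mathcal M_l)\ge\sum_{i\le l}(L-i)\xi_i$ *for* $0\le l\le L$.
3. $\sum_k(\dim\mathcal M_l^k-\dim\mathcal M_l)\le\sum_{i\le l+1}i\,\xi_i$ *for* $0\le l<L$.

*Proof.* 1) For every $u\in U$, the polynomial $u\prod_k(t-a_k)$ lies in $\mathcal M_L$. So $T_L=U$.

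Next, $\dim T_l=\dim\mathcal M_l-\dim\mathcal M_{l-1}$. Hence $\sum_l(L-l)\xi_l=\sum_{l<L}\dim T_l=\dim\mathcal M_{L-1}$. By Lagrange interpolation this equals $\sum_k\dim C_k$.

2) Let $s=\dim T_l$. Choose $p_1,\dots,p_s\in\mathcal M_l$, with $\xi_i$ of them of degree $i$ for each $i\le l$, whose leading coefficients form a basis of $T_l$. Let $\Phi$ be a linear map on $U$ that sends this basis to the $s$ standard column vectors. Then

$$
D(t)=\det[\Phi p_1(t),\dots,\Phi p_s(t)]
$$

is monic of degree $\sum_{i\le l}i\,\xi_i$.

At $t=a_k$, the matrix has corank $c_k\ge s-\dim\mathrm{ev}_k(\mathcal M_l)$. After constant invertible column operations, $c_k$ of its columns vanish at $a_k$, so $(t-a_k)^{c_k}$ divides $D$. Thus $\sum_kc_k\le\sum_{i\le l}i\,\xi_i$, which gives the claim.

3) Multiplication by $t-a_k$ maps $\mathcal M_l^k$ bijectively onto the kernel of $\mathrm{ev}_k$ on $\mathcal M_{l+1}$. Therefore

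$$
\dim\mathcal M_l^k-\dim\mathcal M_l=\dim T_{l+1}-\dim\mathrm{ev}_k(\mathcal M_{l+1}).
$$

Sum over $k$ and apply part 2 with $l+1$ in place of $l$. ∎

The next lemma is proved in Appendix A.

**Lemma 3.** *Suppose that nonnegative reals $\xi_0,\dots,\xi_L$ and $\eta_0,\dots,\eta_L$ satisfy*

$$
\sum_{i\le l}\xi_i\ge\sum_{i\le l}\eta_i\qquad(0\le l\le L), \tag{6}
$$

$$
\sum_{i\le l+1}i\,\xi_i\ge\nu\sum_{i\le l}(L-i)\eta_i\qquad(0\le l<L). \tag{7}
$$

*Then there are $\lambda_1,\dots,\lambda_L\ge0$ with*

$$
\sum_j\lambda_j\mu_j\le\sum_i\xi_i,\qquad\sum_j\lambda_j\rho_j\le\sum_i\eta_i,\qquad\sum_j\lambda_j\ge\frac1L\sum_i(L-i)\eta_i.
$$

### B. Proof of Theorem 2

Consider one mirror, and fix the demands of the users of all other mirrors. Since $\mathcal R(M_1,M_2)$ is convex, it suffices to treat the rates averaged over the remaining demand $d\in[N]^L$. We denote this average by $\mathbb E$. Extending the field changes no dimension or inclusion, so we may assume that it has at least $L$ elements.

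Let $V$ be the space of linear forms in the library. Identify each file, cache and message with the subspace of $V$ that it spans. Write $\Lambda$ for the mirror's cache, $Z_k$ for the cache of user $k$, and $X_d,Y_d$ for the messages of the server and the mirror. Then

$$
Y_d\subseteq\Lambda+X_d,\qquad W_{d_k}\subseteq Y_d+Z_k.
$$

**Step 1: Two families of subspaces.** Extend a basis of $Z_k$ to a basis of $V$ by adding file symbols. This gives subspaces $A_{k,n}\subseteq W_n$ with

$$
V=Z_k\oplus A_{k,1}\oplus\dots\oplus A_{k,N},\qquad \mathbb E\dim A_{k,d_k}\ge\epsilon F. \tag{8}
$$

Put

$$
B_{k,n}=\Lambda\cap(Z_k+A_{k,n}),\qquad Y'_d=Y_d\cap\Lambda,\qquad\delta_d=\dim Y_d-\dim Y'_d\le\dim X_d.
$$

For each vector $w$ in a basis of $A_{k,d_k}$, choose $y\in Y_d$ with $y-w\in Z_k$. Let $E_{k,d}$ be the intersection of the span of these vectors $y$ with $Y'_d$. Then

$$
E_{k,d}\subseteq Y'_d\cap B_{k,d_k},\qquad E_{k,d}\cap Z_k=0,\qquad\dim E_{k,d}\ge\dim A_{k,d_k}-\delta_d. \tag{9}
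$$

We apply Section III-A to two families.

- The family $(\Lambda;B_{1,d_1},\dots,B_{L,d_L})$ has polynomial spaces $\mathcal M_l(d)$ and profile $\xi_l(d)$.
- The family $(Y'_d;E_{1,d},\dots,E_{L,d})$ has polynomial spaces $\mathcal N_l(d)$ and profile $\eta_l(d)$.

Put $\xi_l=\mathbb E\xi_l(d)/F$, $\eta_l=\mathbb E\eta_l(d)/F$ and $\delta=\mathbb E\delta_d/F\le R_1$. Part 1 of Lemma 2, with (8) and (9), gives

$$
\sum_i\xi_i\le M_1,\qquad\sum_i\eta_i\le R_2-\delta,\qquad\frac1L\sum_i(L-i)\eta_i\ge\epsilon-\delta. \tag{10}
$$

**Step 2: The same demand.** By (9), $\mathcal N_l(d)\subseteq\mathcal M_l(d)$. Comparing the spaces of coefficients of $t^l$ and averaging proves (6).

**Step 3: Neighbouring demands.** Fix $d$, $k$ and $l<L$. Map $p\in\mathcal M_l^k(d)$ to the component of $p(a_k)$ in $\bigoplus_{n\ne d_k}A_{k,n}$, taken with respect to (8). The kernel of this map is $\mathcal M_l(d)$.

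Let $n\ne d_k$. The demands $d$ and $d^{k\to n}$ agree outside coordinate $k$, so (9) gives

$$
\mathcal N_l(d^{k\to n})\subseteq\mathcal M_l^k(d).
$$

Again by (9), the image of this subspace lies in $A_{k,n}$ and has dimension $\dim\mathrm{ev}_k(\mathcal N_l(d^{k\to n}))$. The images for different $n$ are independent, so

$$
\dim\mathcal M_l^k(d)-\dim\mathcal M_l(d)\ \ge\ \sum_{n\ne d_k}\dim\mathrm{ev}_k\big(\mathcal N_l(d^{k\to n})\big).
$$

The average of the right side is $\nu\,\mathbb E\dim\mathrm{ev}_k(\mathcal N_l(d))$. Now sum over $k$. Bounding the left side by part 3 of Lemma 2 and the right side by part 2 proves (7).

**Step 4: Conclusion.** If $\delta\ge\epsilon$, then $R_1,R_2\ge\epsilon$, and (2) holds with $\lambda_0=\epsilon$. Otherwise, take $\lambda_1,\dots,\lambda_L$ from Lemma 3. By (10), they can be scaled down to have sum $\epsilon-\delta$. Together with $\lambda_0=\delta$, they then satisfy (2). ∎

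### C. Rate region and composite rate

Theorems 1 and 2 give the main result.

**Corollary 1.** *For $M_2\ge N(1-1/K)$ and every $M_1$, the rate region of linear schemes is $\mathcal R(M_1,M_2)$. This holds for both worst-case and average rates.*

We can also optimize the division of the global memory. Let

$$
\tau=\max\Big\{\frac{KN}{K_1+1},\ \max_{j\in[L]}\frac{LN-\mu_j}{\rho_j}\Big\}.
$$

**Corollary 2.** *Every linear scheme has $\overline R\ge(KN-\overline M)/\tau$. Equality is achievable for $KN-N/2\le\overline M\le KN$.*

*Proof.* From (2),

$$
KN-\overline M\le KN\lambda_0+K_1\sum_{j\ge1}\lambda_j(LN-\mu_j),\qquad\overline R\ge(K_1+1)\lambda_0+K_1\sum_{j\ge1}\lambda_j\rho_j.
$$

This proves the bound. For equality, use only the scheme that attains $\tau$, with the rest of each file stored at all users.

If it is Scheme 0, any $\lambda_0\le1/K$ is feasible, which covers $KN-\overline M\le N$. If it is Scheme $j\ge1$, any $\lambda_j\le1/L$ is feasible. This covers $KN-\overline M$ up to

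$$
\frac{K_1\tau\rho_j}{L}\ge\frac{K_1^2N}{K_1+1}\ge\frac N2.\qquad∎
$$

## IV. Bounds for Arbitrary Schemes

In this section, $L\ge2$ and rates are worst-case. Put $\gamma_k=1-(1-1/N)^k$ and $\gamma=\gamma_L$.

**Theorem 3.** *Every achievable tuple, whether or not the schemes are linear, satisfies*

$$
R_2\ge\epsilon,\qquad M_1+NR_1\ge N\epsilon, \tag{11}
$$

$$
M_1+(L-1)\Big(1+\frac{L\nu}2\Big)(R_2-\epsilon)\ \ge\ (1+L\nu)(\epsilon-R_1). \tag{12}
$$

*If $R_1=0$, then also*

$$
R_2\ \ge\ N\gamma\epsilon-(L-N\gamma)(M_1-N\epsilon). \tag{13}
$$

*Proof.* Fix one mirror and the demands elsewhere. Now $\Lambda,Z_k,X_d,Y_d$ are random variables, and entropy is measured in files. Write $W$ for the library, so that $H(W|Z_k)\ge N\epsilon$.

*Proof of (11).* For each $k$, choose $d_k$ with $e_k:=H(W_{d_k}|Z_k)\ge\epsilon$. Serving this demand forces $R_2\ge\epsilon$. The second bound holds because $Z_1$, $\Lambda$ and $N$ server messages determine $W$.

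*Proof of (12).* Keep this $d$. Put $\mathcal Y_k=(Y_{d^{k\to n}})_{n\ne d_k}$ and $\mathcal Q_k=(Y_d,\mathcal Y_1,\dots,\mathcal Y_{k-1})$.

Every message $Y$ in $\mathcal Q_k$ delivers $W_{d_k}$ to user $k$, so $H(Y|Z_k,W_{d_k})\le H(Y)-e_k$. Also, $\mathcal Y_k$, $Z_k$ and $W_{d_k}$ determine $W$. Hence

$$
\begin{aligned}
H(\mathcal Y_k|\mathcal Q_k)&\ge H(W|Z_k,W_{d_k})-H(\mathcal Q_k|Z_k,W_{d_k})\\
&\ge N\epsilon-H(Y_d)-(k-1)\nu(R_2-\epsilon).
\end{aligned}
$$

The messages $Y_d,\mathcal Y_1,\dots,\mathcal Y_L$ are determined by $\Lambda$ and $1+L\nu$ server messages. The chain rule and $H(Y_d)\le R_2$ therefore give

$$
M_1+(1+L\nu)R_1\ge LN\epsilon-(L-1)R_2-\binom L2\nu(R_2-\epsilon),
$$

which rearranges to (12).

*Proof of (13).* Adding all $N^L$ server messages to the mirror's cache costs $N^LR_1$, which vanishes as $R_1\to0$. So we may assume that each $Y_d$ is a function of $\Lambda$. Then $(\Lambda,Z_k)$ determines $W$, and $I(\Lambda;Z_k)\le H(\Lambda)-N\epsilon$.

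Given $\Lambda$, draw libraries $W^{(1)},\dots,W^{(L)}$ independently from the conditional law of $W$. Let $Z'_k$ be the cache of user $k$ computed from $W^{(k)}$. Then $\Lambda$ is a function of each $W^{(k)}$, and $(Y_d,Z'_k)$ determines $W^{(k)}_{d_k}$.

Put $Q_k=(Z'_i,W^{(i)}_{d_i})_{i\le k}$. With $\mathbb E$ the average over all $d\in[N]^L$, define

$$
s_k=\mathbb E\,H\big(W^{(k)}_{d_k}\,\big|\,Q_{k-1},Z'_k\big),\qquad S_k=s_1+\dots+s_k.
$$

The chain rule gives $R_2\ge\mathbb E\,I(Y_d;Q_L)\ge S_L$. Conditional independence gives $I(\Lambda;Z'_i|Q_{i-1})\le I(\Lambda;Z_i)$. Since $Q_{k-1}$ does not involve $d_k$,

$$
\begin{aligned}
Ns_k&\ge\mathbb E\,H(\Lambda|Q_{k-1},Z'_k)\\
&\ge H(\Lambda)-k\big(H(\Lambda)-N\epsilon\big)-S_{k-1}\\
&\ge N\epsilon-(k-1)(M_1-N\epsilon)-S_{k-1}.
\end{aligned}
$$

Thus $S_k\ge(1-1/N)S_{k-1}+\epsilon-(k-1)(M_1-N\epsilon)/N$. Using $N\gamma_k=1+\nu\gamma_{k-1}$, induction from $S_0=0$ yields

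$$
S_k\ge N\gamma_k\epsilon-(k-N\gamma_k)(M_1-N\epsilon).
$$

The case $k=L$ gives (13). ∎

**Corollary 3.** *The following statements hold for worst-case rates among all schemes, linear or not.*

1. *For $j\in\{1,2,L-1,L\}$, Scheme $j$ has the least $R_2$ achievable at its cache sizes with $R_1=0$.*
2. *If $K_2=2$, or if $K_2=3$ and $R_1=0$, every achievable pair lies in $\mathcal R(M_1,M_2)$.*
3. *If $M_1+M_2=N$ and $M_1\le1/\gamma$, the least $R_2$ achievable with $R_1=0$ is $\gamma M_1$.*

*Proof.* We have $(\mu_1,\rho_1)=(1+L\nu,1)$, and

$$
\rho_2-1=\frac{\nu}{f_2},\qquad \mu_1-\mu_2=(L-1)\Big(1+\frac{L\nu}{2}\Big)\frac{\nu}{f_2}.
$$

So Schemes 1 and 2 meet (12) with equality. We also have $(\mu_L,\rho_L)=(N,N\gamma)$, and

$$
f_{L-1}=N^{L-1}-\nu^{L-1},\qquad v_{L-1}-Nf_{L-1}=\nu^{L-1},\qquad v_{L-2}=\gamma N^L-L\nu^{L-1}.
$$

So Schemes $L-1$ and $L$ meet (13) with equality. This proves part 1.

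For part 2, the case $R_1\ge\epsilon$ follows from (11). Otherwise, let $(\mu,\rho)$ be the point in Note 1. By (11), $\mu\ge\mu_L$ and $\rho\ge\rho_1$. In the stated cases, (12) and (13) place this point on or above every line through two consecutive points $(\mu_j,\rho_j)$. Hence it dominates a point of the polygonal path through them.

For part 3, take $j=L$. Then $\mathcal G_n$ consists of all functions supported on the vectors with some coordinate equal to $n$, so $F_L=\gamma N^L$. The point (5) becomes $(1/\gamma,\,N-1/\gamma,\,0,\,1)$. Memory sharing with $(0,N,0,0)$ gives $R_2=\gamma M_1$, and (13) is the matching converse. ∎

## V. Comparison with the State-of-the-Art

### A. Comparison with the PRR schemes [3]

For $N\le K$, the single-mirror scheme of [3] has $R_2=N(1-M_2)$ and $R_1=R_2-M_1$. It applies when $M_2\le1/K$ and $M_1\le N(1-KM_2)$. These rates meet the cut-set bounds for $N$ users with distinct demands. So a worst-case improvement is possible only outside that range.

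Table I takes the network of [3, Example 4] with larger user caches. Its first row allows memory sharing among the schemes of [3] and the point $(0,N,0,0)$. The second row is a stronger baseline. There, the mirror stores a fraction $M_1/N$ of each file uncoded and the users store the rest. Their remaining memory is used for the best mixture of the MN and CFL schemes.

**Table I.** $R_2$ for $K_1=1$, $K_2=N=4$, $M_2=3$ and $R_1=0$.

| $M_1$ | $1$ | $175/148$ | $67/40$ | $13/4$ |
|---|---|---|---|---|
| PRR schemes | 1 | 1 | 1 | 1 |
| Uncoded mirror with MN and CFL | 1 | 0.670 | 0.415 | 0.281 |
| Proposed scheme | 0.684 | 0.453 | 0.325 | 0.250 |

Each entry of the last row meets (12) or (13), so it is optimal even among nonlinear schemes.

### B. Comparison with the LZX scheme [4]

Let $K_1=1$, $K_2=2$ and $M_2=N/2$. Minimizing first $R_1$ and then $R_2$ in (2) gives

$$
(R_1,R_2)=
\begin{cases}
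\Big(\dfrac12-\dfrac{M_1}N,\ \dfrac12+\dfrac{(N-1)M_1}{N^2}\Big), & 0\le M_1\le \dfrac N2,\\[2mm]
\Big(0,\ \dfrac{3N-1-2M_1}{2N}\Big), & \dfrac N2\le M_1\le N-\dfrac12.
\end{cases}
$$

These are the LZX average rates as reproduced in [3, Section V]. The proposed scheme attains them for every demand, and (2) extends them to any number of users.

### C. Comparison with uncoded placement

Suppose that $M_1+M_2=N$, the server is silent and the placement is uncoded. Each user must then store exactly the bits that its mirror lacks. So some demand costs $R_2\ge\min\{N,L\}M_1/N$.

For $M_1\le1/\gamma$, Corollary 3 shows that the true optimum is $N\gamma/\min\{N,L\}$ times this value. For $N=L\to\infty$, the ratio tends to $1-1/e$.

## VI. Conclusion

For $M_2\ge N(1-1/K)$, the linear rate region is generated by the MN scheme and $K_2$ polynomial placements at the mirrors. In this range, linear schemes can serve the worst demand as cheaply as the average one. Two questions remain open. One is the full linear region for smaller user caches, where Theorem 2 still holds but need not be tight. The other is whether nonlinear schemes can leave $\mathcal R(M_1,M_2)$ in the cases not covered by Corollary 3.

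## Appendix A: Proof of Lemma 3

Maximize $L\sum_j\lambda_j$ over $\lambda_j\ge0$, subject to the first two inequalities in the conclusion. This linear program is feasible and bounded. By duality, it suffices to prove

$$
\alpha\sum_l\xi_l+\beta\sum_l\eta_l\ \ge\ \sum_l(L-l)\eta_l \tag{14}
$$

whenever $\alpha,\beta\ge0$ and $\alpha v_j+\beta v_{j-1}\ge Lf_j$ for all $j\in[L]$.

Put $c=\alpha+\beta$ and

$$
u_l=\frac1{b_l}\sum_{i<l}(L-i-c)\,b_i\qquad(0\le l\le L),
$$

so that $u_0=0$. Since $Lf_l=\sum_{i<l}(L-i)b_i$, the hypothesis says that $u_l\le\alpha$ for all $l$. Since $(l+1)b_{l+1}=\nu(L-l)b_l$, we also have

$$
\nu\,\frac{L-l}{l+1}\,u_{l+1}=u_l+L-l-c\qquad(0\le l<L). \tag{15}
$$

**The sequence $u_l$ is concave.** Summing the identity $N(L-i)b_i=Lb_i+(i+1)b_{i+1}-ib_i$ over $i<l$ gives

$$
u_l=\frac lN-\Big(c-\frac LN\Big)w_l,
$$

where

$$
w_l=\frac1{b_l}\sum_{i<l}b_i=\sum_{s=1}^L\nu^{-s}\prod_{i=0}^{s-1}\frac{\max\{l-i,0\}}{L-l+i+1}.
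$$

Products of nonnegative, nondecreasing convex functions are convex, so $w_l$ is convex on $[0,L]$. Moreover $c\ge L/N$, because otherwise $u_L>L/N>c\ge\alpha$. Hence $u_l$ is concave.

**Multipliers.** Let $j\in\{0,\dots,L\}$ maximize $u_j$, and put $\hat u_l=u_{\min\{l,j\}}$. This sequence is concave and nondecreasing, with $\hat u_0=0$ and $\hat u_l\le\alpha$. Therefore both sequences

$$
\pi_l=\hat u_l/l\quad(1\le l\le L),\qquad\sigma_l=\alpha-\hat u_l\quad(0\le l\le L)
$$

are nonnegative and nonincreasing. Set $\pi_{L+1}=\sigma_{L+1}=0$.

Multiply (6) by $\sigma_l-\sigma_{l+1}$ and (7) by $\pi_{l+1}-\pi_{l+2}$, and add over $l$. The coefficient of each $\xi_i$ is $\sigma_i+\hat u_i=\alpha$, so

$$
\alpha\sum_l\xi_l\ \ge\ \sum_l\big[\nu(L-l)\pi_{l+1}+\alpha-\hat u_l\big]\eta_l.
$$

Thus (14) follows once we show that

$$
h_l:=\nu(L-l)\pi_{l+1}+c-\hat u_l-(L-l)\ \ge\ 0\qquad(0\le l\le L).
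$$

**The sign of $h_l$.** For $l<j$, (15) gives $h_l=0$. For $l\ge j$, we have $h_l=g(l)$, where

$$
g(l)=\nu u_j\,\frac{L-l}{l+1}+c-u_j-(L-l).
$$

The function $g$ is convex because $u_j\ge0$.

If $j<L$, then (15) gives $g(j)=\nu\frac{L-j}{j+1}(u_j-u_{j+1})\ge0$. If $j=L$, then $g(j)=c-u_L\ge0$.

It remains to see that $g$ is nondecreasing on $[j,L]$. If $j=0$, then $g(l)=c-L+l$. If $j\ge1$, then (15) gives $g(j-1)=u_{j-1}-u_j\le0\le g(j)$, and convexity gives the claim. Hence $h_l\ge0$ for all $l$. ∎
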